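# A Sharp Message-Size Threshold for Semialgebraic Local Steps over Centralised Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact FedSplit sends one vector of $\mathbb R^d$ to each memoryless client, and it can fail to reach the solution. Zhang, Niwa and Kleijn repaired it in two ways: GPDMM stores a second vector at the client, and AGPDMM transmits one. We determine how much of this extra input is needed. We consider deterministic methods for $m\ge2$ smooth strongly convex clients with condition number $\kappa$. In each iteration a client receives $p$ real numbers, makes $K$ first-order queries, and retains nothing. Its routine may be any semialgebraic function of the message, the replies and the iteration number. The server and the uplink are unrestricted. If $p<d$, no method has a worst-case linear rate. If $p=d$, the best rate tends to $1-1/\sqrt\kappa$ as $d\to\infty$, uniformly in $K$. This rate is already attained with $K=1$, and the lower bound holds even when the client functions differ only by arbitrarily small linear terms. If $p=d+1$, every rate above $(1-1/\sqrt\kappa)^{K-1}$ is attainable on those instances. The extra number encodes a scale and a label of $O(d)$ bits. The results assume exact arithmetic and concern asymptotic rates.

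## I. Introduction

In optimisation over a centralised network, a server coordinates clients that each hold one term of the objective. Communication is often slower than computation, so clients perform several gradient steps per iteration. The methods built on this idea fall into two groups.

In the first group, a client receives one model-sized vector and keeps no state. Examples are federated averaging [3], its variants with a more elaborate server [4], and Inexact FedSplit [2]. With a fixed number of local steps of constant size, these methods generally have biased fixed points [2], [5], [6]. In the second group, a client works from at least two vectors, which it either receives or stores. Examples are DANE [7], SCAFFOLD [8] and ProxSkip [9]. These methods can converge to the exact solution and still profit from local computation.

Zhang, Niwa and Kleijn [1] studied the passage from the first group to the second. They observed that FedSplit is the primal-dual method of multipliers (PDMM) on a star graph. They traced the failure of its inexact version to the start of the local iteration, which mixes a primal and a dual variable. Their method GPDMM starts from a vector stored at the client. Their method AGPDMM starts from the server's estimate, which doubles the downlink. This raises the question of whether a better initialisation, local solver or server could dispense with both costs.

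The known lower bounds do not answer this question. The results in [2], [5], [6] concern particular local updates. The hard instances of Arjevani and Shamir [10] have different Hessians at different clients, and their bound does not distinguish the two groups. When the client functions differ only by linear terms, the applicable bound is the single-machine bound of Drori and Taylor [11]. It leaves room for a contraction of $(1-1/\sqrt\kappa)^K$ per iteration.

This paper answers the question for deterministic methods with semialgebraic client routines. We count real-valued messages under a regularity condition, following Abelson [13] and Luo and Tsitsiklis [14]. There are three contributions.

Firstly, we show that with $d$ real numbers per message, local steps do not improve the worst-case linear rate in high dimension (Theorem 2). The best rate tends to the rate $1-1/\sqrt\kappa$ of the triple momentum method [12], which uses one gradient per iteration. The bound holds for every $K$ and every server, and it allows polynomially decaying stepsizes. It improves the exponent obtained from [11] by a factor of $K$. It also shows that no finite-$K$ implementation of FedSplit in this model retains the rate of exact FedSplit in high dimension.

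Secondly, we show that one more real number removes the obstruction (Theorem 1). Linearly convergent schemes of a standard form, including GPDMM, can be run with $d+1$ numbers and no client memory. The cost is one extra gradient per iteration and an arbitrarily small loss in rate. This part adapts the technique of quantisation with a shrinking scale [17], [18].

Thirdly, we show that fewer than $d$ numbers rule out linear convergence (Theorem 3). On clients that differ by linear terms, the rate attained with $d+1$ numbers is within one local step of the best possible in high dimension.

The main new ingredient is an isolation property (Lemma 2). On a generic instance, a client whose input has dimension $d$ cannot place two different queries close to the solution in one iteration.

## II. Problem Description

**Notation.** We write $B(c,\varrho)$ for an open Euclidean ball and $\Pi_S$ for the projection onto a closed convex set $S$. The *jet* of $f$ at $x$ is $Jf(x)=(f(x),\nabla f(x))$. The class $\mathcal F(\mu,L)$ consists of the $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. A function with locally Lipschitz gradient lies in this class exactly when $\mu I\preceq\nabla^2f\preceq LI$ almost everywhere. Throughout,
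$$0<\mu<L,\qquad \kappa=L/\mu,\qquad \beta_0=1-1/\sqrt\kappa .$$

**Problem settings.** There are $m\ge2$ clients with functions $f_i\in\mathcal F(\mu,L)$. The aim is to find the minimiser $x^\star$ of $F=\frac1m\sum_if_i$. We use two classes of instances.

- The class $\mathcal P$ contains all instances with $\|x^\star\|\le1$ and $\|\nabla f_i(x^\star)\|\le L$ for all $i$.
- For $0<\zeta\le L$, the *shifted* class $\mathcal P_\zeta\subset\mathcal P$ contains those instances for which
$$f_i=F+\langle b_i,\cdot\rangle,\qquad \sum_ib_i=0,\qquad \|b_i\|\le\zeta .$$

**Methods.** A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is, and it need not be continuous.

In a *$(p,K)$-method*, iteration $r=1,2,\dots$ proceeds as follows. The server computes an estimate $x_s^r\in\mathbb R^d$ and messages $z_i^r\in\mathbb R^p$. These are arbitrary deterministic functions of everything it has received. Client $i$ then queries the points
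$$y_k=Y_{i,k}\big(r,\,z_i^r,\,Jf_i(y_1),\dots,Jf_i(y_{k-1})\big),\qquad k=1,\dots,K,\tag{1}$$
and returns all the replies. The *routines* $Y_{i,k}$ are semialgebraic in all their arguments, with $r$ ranging over $[1,\infty)$. They are *time-invariant* if they do not depend on $r$. The whole method may depend on $d,m,K,\mu,L$ and $\zeta$.

On a class of instances, the worst-case error is $\mathcal E_R=\sup\|x_s^R-x^\star\|$. The *rate* of the method is $\limsup_{R\to\infty}\mathcal E_R^{1/R}$.

**Remark 1.** Some regularity is necessary, because interleaving digits would pack any number of reals into one. Semialgebraic routines include momentum, clipping, coordinatewise adaptive steps, quasi-Newton updates, backtracking with boundedly many trials, and stepsizes $r^{-\alpha}$ with rational $\alpha$. Finitely many extra bits per message are also allowed, since $\mathbb R^p\times\{1,\dots,n\}$ embeds semialgebraically in $\mathbb R^p$ for $p\ge1$. Randomisation and geometrically decaying stepsize schedules are not covered.

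## III. Relationship between the Model and Inexact PDMM

**Input sizes.** With the server variables of [1], the message of FedSplit is $x_s^r-\lambda_{s|i}^r/\rho$. Inexact FedSplit is therefore a $(d,K)$-method, and so is federated averaging. AGPDMM sends $x_s^r$ and $\lambda_{s|i}^r$ separately, so it has $p=2d$.

The server can reproduce whatever a deterministic client stores. Client memory can thus be treated as part of the message. With this convention GPDMM also has $p=2d$.

Exact FedSplit has messages of size $d$, but it uses a proximal oracle in place of (1). Its rate on $\mathcal P$ is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [2], which is smaller than $\beta_0$.

**A baseline with one gradient.** Let $t=1/\sqrt\kappa$. The triple momentum method [12], written in the form used in [19], is
$$y_k=\frac{(1-t)u_k+2tv_k}{1+t},\qquad u_{k+1}=y_k-\frac{\nabla F(y_k)}{L},\qquad v_{k+1}=(1-t)v_k+t\Big(y_k-\frac{\nabla F(y_k)}\mu\Big).\tag{2}$$

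**Lemma 1** ([12], [19]). *There is a constant $C_\kappa$ such that, for every $F\in\mathcal F(\mu,L)$ and every initial state,*
$$\|(u_k-x^\star,v_k-x^\star)\|\le C_\kappa\beta_0^k\,\|(u_0-x^\star,v_0-x^\star)\| .$$

*Proof.* The known argument is recalled in Appendix A. ∎

The server can run (2) by broadcasting $y_k$ and averaging the returned gradients. This gives a $(d,1)$-method with rate at most $\beta_0$ on $\mathcal P$.

**Remark 2.** Least-squares problems do not exhibit the obstruction proved below. Consider a shifted instance in which $F$ has a constant Hessian $H$. The server learns $b_1$ from one iteration at a common point.

Let client 1 apply $K-1$ Chebyshev steps to $f_1-\langle z,\cdot\rangle$, starting at $0$, and then query the resulting point $y(z)$. Then $\nabla F(y(z))=(I-P(H))z+\text{const}$, where $P$ is the Chebyshev residual polynomial and
$$\|P(H)\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{K-1}.$$
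The server update $z\leftarrow z-\nabla F(y(z))$ multiplies $\nabla F(y(z))$ by $P(H)$. Hence local steps are useful with $p=d$ on shifted quadratics.

## IV. Local Steps with $d+1$ Numbers per Message

### A. Linear schemes

Let $K\ge2$. A *linear scheme* has a state $\xi=(\xi_1,\dots,\xi_m)$, where $\xi_i$ consists of $n$ vectors $\xi_{i,j}\in\mathbb R^d$. Client $i$ makes $K-1$ gradient queries, each at a fixed linear combination of the $\xi_{i,j}$ and its earlier gradients. Each vector of the next state $T(\xi)$ is a fixed linear combination of the current state vectors and all these gradients.

We assume the following on a subclass of $\mathcal P$. The constants $\alpha_j,\gamma_j,C$ and $\beta\in(0,1)$ do not depend on the instance.

- **(A1)** The state with $\xi^\star_{i,j}=\alpha_jx^\star+\gamma_j\nabla f_i(x^\star)$ is a fixed point of $T$, and in this state every query equals $x^\star$.
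- **(A2)** There is a $T$-invariant affine subspace $\mathcal S\ni\xi^\star$, determined by $\{\nabla f_i(0)\}$, on which $\|T^r(\xi)-\xi^\star\|\le C\beta^r\|\xi-\xi^\star\|$ for all $r\ge0$.

### B. Updating and transmission procedure

The server keeps the state, together with an *anchor* $a_i$ at which it knows $\nabla f_i$. It transmits the anchor exactly and the state approximately. Fix $\tau\in(0,1]$ and a $\tau$-net $\{w_0,w_1,\dots\}$ of the unit ball of $\mathbb R^{nd}$ with at most $(3/\tau)^{nd}$ points.

> **Algorithm 1.** In iteration 1, send $z_i=0$, so that the server learns each $\nabla f_i(0)$. Set $a_i=0$ and $\xi=\Pi_{\mathcal S}(0)$. In each later iteration:
>
> 1. The server outputs $x_s=a_1$. It forms $\Delta_{i,j}=\xi_{i,j}-\alpha_ja_i-\gamma_j\nabla f_i(a_i)$ and $\sigma_i=\|\Delta_i\|$.
> 2. It picks a label $\ell_i$ with $\|\Delta_i-\sigma_iw_{\ell_i}\|\le\tau\sigma_i$ and sends $z_i=\big(a_i,\ \ell_i+\sigma_i/(1+\sigma_i)\big)\in\mathbb R^{d+1}$.
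> 3. Client $i$ decodes $\ell_i$ and $\sigma_i$, queries $a_i$, and forms $\hat\xi_{i,j}=\alpha_ja_i+\gamma_j\nabla f_i(a_i)+\sigma_i(w_{\ell_i})_j$.
> 4. Client $i$ makes the $K-1$ queries of the scheme from $\hat\xi_i$.
> 5. The server sets $\xi=\Pi_{\mathcal S}T(\hat\xi)$ and replaces $a_i$ by the last query of client $i$.

There are finitely many labels, so the routines are semialgebraic. They are also time-invariant.

**Theorem 1.** *Suppose a linear scheme satisfies (A1) and (A2), and let $\beta<\beta'<1$. For sufficiently small $\tau$, Algorithm 1 is a $(d+1,K)$-method with rate at most $\beta'$ on the same class. The choice of $\tau$ depends on $d$ only through the constants of the scheme.*

*Proof.* Given in Appendix B. ∎

**Corollary 1.** *For $K\ge2$ and every $\beta'>\beta_0^{K-1}$, some time-invariant $(d+1,K)$-method has rate at most $\beta'$ on $\mathcal P_\zeta$.*

*Proof.* On a shifted instance,
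$$b_i=\nabla f_i(0)-\frac1m\sum_j\nabla f_j(0)=\nabla f_i(x^\star).$$
Take $\xi_i=(u,v,b_i)$, and let client $i$ perform $K-1$ steps of (2) with $\nabla F=\nabla f_i-b_i$. Let $\mathcal S$ be the set of states whose third vectors equal the true $b_i$. Then (A1) holds, and Lemma 1 gives (A2) with $\beta=\beta_0^{K-1}$. ∎

### C. Application to GPDMM

GPDMM with $K-1$ local steps is a linear scheme. Its state consists of each client's last local iterate and the vector $x_s-\lambda_{s|i}/\rho$. These equal $x^\star$ and $x^\star+\nabla f_i(x^\star)/\rho$ at the fixed point, which gives (A1).

The quantity $Q^r$ in [1, Theorem 1] is a weighted squared distance from this state to the fixed point. That theorem states that $Q^r$ contracts by a fixed factor when the stepsize is below $1/L$, which gives (A2). Hence GPDMM can be run on $\mathcal P$ with $d+1$ numbers per message and no client memory. The same holds for AGPDMM on any class where it satisfies (A2).

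## V. Lower Bounds

**Isolation of the queries near the solution.** For $0<\delta<(L-\mu)/2$, write $\mu'=\mu+\delta$ and $L'=L-\delta$.

**Lemma 2.** *Let $p\le d$ and $0<\zeta\le L$, and fix the routines of a $(p,K)$-method. There exist*

- *a function $F_0\in\mathcal F(\mu',L')$ whose minimiser $c$ satisfies $\|c\|\le\frac12$,*
- *vectors $b_i$ with $\sum_ib_i=0$ and $\|b_i\|\le\zeta$, and*
- *constants $a_0\in(0,\frac12]$ and $A\ge0$,*

*with the following property. Let $R\ge1$, let $B=B(c,a_0R^{-A})$, and let $F\in\mathcal F(\mu,L)$ agree with $F_0$ outside $B$. For every client $i$, every iteration $r\le R$ and every message, the run (1) on $F+\langle b_i,\cdot\rangle$ queries at most one distinct point of $B$.*

*If $p<d$, the run queries no point of $B$. If the routines are time-invariant, one can take $A=0$.*

*Proof.* Given in Appendix C. ∎

Briefly, the pairs of distinct queries form a set of dimension at most $d$. The frontier of this set has smaller dimension, so it misses almost every point of the diagonal. The proof must also handle a change of $F$ inside $B$, since such a change could separate queries that coincided before.

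**Changing a function inside a ball.** The next lemma shows that the ball has room for a hard problem.

**Lemma 3.** *Let $F\in\mathcal F(\mu,L)$ have minimiser $c$, and suppose $\mu'I\preceq\nabla^2F\preceq L'I$ almost everywhere on $B(c,\varrho)$. Put $\Lambda=8L/\delta$ and $a=e^{-\Lambda}\varrho$. There is a function $\chi$, depending only on $c,\varrho,\Lambda$, that equals $1$ on $B(c,a)$ and $0$ outside $B(c,\varrho)$, with the following property.*

*If $\Psi\in\mathcal F(\mu',L')$ has minimiser $c'$ with $\|c'-c\|\le a/2$, and $\Psi(c)=F(c)$, then $F+\chi(\Psi-F)$ lies in $\mathcal F(\mu,L)$ and has minimiser $c'$.*

*Proof.* Given in Appendix D. ∎

**A bound for batches of queries.** A *batch strategy* names at most $m+1$ points at each step. The points are deterministic functions of the jets of $F$ at the points named in earlier steps. We use the parameters
$$0<\varepsilon\le\tfrac12,\qquad \beta_\varepsilon=1-\frac{1+3\varepsilon}{\sqrt\kappa}>0,\qquad d\ge\frac{25\,m\,\kappa^{3/2}}{\varepsilon^2}.\tag{3}$$

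**Lemma 4.** *Assume (3), and put $\delta=\varepsilon\mu$ and $N=\lceil10\kappa^{3/2}/\varepsilon^2\rceil$. Let $F_0\in\mathcal F(\mu',L')$ have minimiser $c_0$, and let $\varrho_0>0$.*

*For every batch strategy there is an $F\in\mathcal F(\mu,L)$ that agrees with $F_0$ outside $B(c_0,\varrho_0)$ and whose minimiser $x^\star$ lies in the closure of this ball. Every point named at step $r$ is at distance at least $\varrho_0\beta_\varepsilon^{\,r+N}$ from $x^\star$.*

*Proof.* Given in Appendix E. It nests copies of a function of Drori and Taylor [11], using the resisting oracle of Nemirovski and Yudin [16]. ∎

**Results for $d$ numbers per message.** We can now prove the main theorem.

**Theorem 2.** *Assume (3), and let $K\ge1$ and $0<\zeta\le L$. For every $(d,K)$-method there are constants $a_1>0$ and $A\ge0$ with the following property. For every $R$, some instance in $\mathcal P_\zeta$ satisfies*
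$$\|x_s^r-x^\star\|\ \ge\ a_1R^{-A}\Big(1-\frac{1+3\varepsilon}{\sqrt\kappa}\Big)^{r},\qquad r=1,\dots,R .$$
*In particular, the rate is at least $\beta_\varepsilon$. If the routines are time-invariant, then $A=0$ and a single instance serves for all $r$.*

*Proof.* Condition (3) gives $\kappa>1+2\varepsilon$, so $\delta=\varepsilon\mu$ is less than $(L-\mu)/2$. Apply Lemma 2 with this $\delta$. Call $F\in\mathcal F(\mu,L)$ *admissible* if it agrees with $F_0$ outside $B$. Its jets then also agree with those of $F_0$ outside $B$.

Fix a client, an iteration $r\le R$ and a message. The runs for all admissible $F$ coincide up to and including the first query in $B$, if there is one. This point $u_i^r$ therefore depends only on $i$, $r$ and the message. By Lemma 2, every other query equals $u_i^r$ or lies outside $B$. Hence all the replies are determined by the message and $JF(u_i^r)$.

It follows that naming $x_s^r$ and the points $u_i^r$ at step $r\le R$ defines a batch strategy. Apply Lemma 4 with $\varrho_0=a_0R^{-A}$ and set $f_i=F+\langle b_i,\cdot\rangle$. Since $\|x^\star\|\le\|c\|+\varrho_0\le1$, this instance lies in $\mathcal P_\zeta$. The bound follows with $a_1=a_0\beta_\varepsilon^N$.

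For time-invariant routines, $B$ does not depend on $R$, and the batch strategy is defined for all $r$. ∎

**Results for other message sizes.**

**Theorem 3.** *Let $K\ge1$ and $0<\zeta\le L$.*

*(a) If $p<d$, every $(p,K)$-method satisfies $\mathcal E_R\ge a_1R^{-A}$ on $\mathcal P_\zeta$ for some $a_1>0$ and $A\ge0$. For time-invariant routines, $A=0$.*

*(b) Under (3), every $(p,K)$-method, for any $p$, has rate at least $\beta_\varepsilon^K$ on $\mathcal P_\zeta$.*

*Proof.* (a) Apply Lemma 2 with $\delta=(L-\mu)/4$. No query in the first $R$ iterations enters $B$, so $x_s^R$ is the same for all admissible $F$. Lemma 3, with a quadratic $\Psi$, gives an admissible function whose minimiser is at distance $\frac12e^{-\Lambda}a_0R^{-A}$ from that of $F_0$. On one of these two instances, the error is at least half this distance.

(b) Take identical clients $f_i=F$. Each iteration consists of $K$ batch steps, and we name $x_s^r$ in the first of them. Apply Lemma 4 with $F_0=\frac{\mu+L}4\|x\|^2$ and $\varrho_0=1$. ∎

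Part (b) is the bound of [11] in a fixed dimension. Combining the results gives the threshold.

**Corollary 2.** *Fix $m\ge2$, $\kappa>1$ and $0<\zeta\le L$. Let $\beta^\star(p,K)$ be the infimum of the rates of $(p,K)$-methods on $\mathcal P_\zeta$.*

1. *If $p<d$, then $\beta^\star(p,K)=1$.*
2. *As $d\to\infty$, $\beta^\star(d,K)\to\beta_0$ uniformly in $K$. The same holds on $\mathcal P$.*
3. *For $K\ge2$, we have $\beta^\star(d+1,K)\le\beta_0^{K-1}$ for every $d$, and $\liminf_{d\to\infty}\beta^\star(d+1,K)\ge\beta_0^K$.*

**Remark 3.** Take $\varepsilon$ small enough that $\beta_\varepsilon>(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $d$ satisfy (3). Then no $(d,K)$-method has the rate of exact FedSplit. Thus the additive offset in the bound of [2] for Inexact FedSplit cannot be removed at the same rate by changing the initialisation, the local solver or the server within this model.

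Theorem 2 is an asymptotic statement, and its constants depend on the method. With large $K$, Inexact FedSplit does follow exact FedSplit until the error reaches a small floor.

## VI. Conclusions

For deterministic methods with semialgebraic client routines, the worst-case value of local steps changes abruptly between $d$ and $d+1$ real inputs. With $d$ inputs and in high dimension, no finite number of local steps improves on the rate of the triple momentum method, even for almost identical clients. Some additional input, such as the memory of GPDMM or the second message of AGPDMM, is therefore necessary for a better rate. One additional real number is sufficient, at the cost of one gradient.

Two questions remain open. Algorithm 1 packs a label of $O(d)$ bits into its extra number, and we do not know whether a rotation-equivariant routine can gain as much from a few scalars. We have also not determined whether the exponent for $p=d+1$ is $K-1$, $K$, or a value in between.

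## Appendix A. Proof for Lemma 1

Normalise so that $L=1$, $\mu=t^2$, $x^\star=0$ and $F(0)=0$. Put
$$s_k=\nabla F(y_k)-\mu y_k,\qquad \phi_k=(1-\mu)\Big(F(y_k)-\tfrac12\|\nabla F(y_k)\|^2\Big)-\tfrac\mu2\|u_{k+1}\|^2 .$$
The interpolation inequality for $\mathcal F(\mu,1)$ [20] states that, with $g=\nabla F(y)$ and $g'=\nabla F(y')$,
$$F(y')-F(y)-\langle g,y'-y\rangle\ge\tfrac12\|g'-g\|^2+\tfrac{\mu}{2(1-\mu)}\|(y'-g')-(y-g)\|^2 .$$
Applying it to pairs among $0$, $y_{k-1}$ and $y_k$ gives
$$0\le\phi_k\le\langle s_k,u_{k+1}\rangle,\qquad \phi_k-\phi_{k-1}\le\langle s_k,u_{k+1}-u_k\rangle .$$

The updates (2) can be written as
$$v_{k+1}=\beta_0v_k-s_k/t,\qquad u_{k+1}-\beta_0^2u_k=2t\beta_0v_k-s_k=t(\beta_0v_k+v_{k+1}).$$
Therefore, for $k\ge1$,
$$\phi_k-\beta_0^2\phi_{k-1}\le\langle s_k,2t\beta_0v_k-s_k\rangle=\mu\beta_0^2\|v_k\|^2-\mu\|v_{k+1}\|^2 .$$
So $\phi_k+\mu\|v_{k+1}\|^2$ contracts by the factor $\beta_0^2$. Its initial value is at most a constant times $\|(u_0,v_0)\|^2$, which proves the bound for $v_k$. The bound for $u_k$ follows from its recursion, since $\beta_0^2<\beta_0$. ∎

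## Appendix B. Proof for Theorem 1

Let $E_r=\|\xi^r-\xi^\star\|+\|(a_i^r-x^\star)_{i}\|$. Since $\|\Pi_{\mathcal S}(0)-\xi^\star\|\le\|\xi^\star\|$, the initial value $E_2$ is bounded uniformly over the class. All constants below depend only on the scheme, $m$, $L$ and the indicated index.

By (A1),
$$\Delta_{i,j}=(\xi_{i,j}-\xi_{i,j}^\star)-\alpha_j(a_i-x^\star)-\gamma_j\big(\nabla f_i(a_i)-\nabla f_i(x^\star)\big).$$
Hence $\|\hat\xi^r-\xi^r\|\le\tau C_1E_r$ for some $C_1$. Enlarge $C_1$ so that it is also a Lipschitz constant for $T$ and for the map from the state to the last queries. Since $T(\xi^r)\in\mathcal S$, we obtain
$$\|\xi^{r+1}-T(\xi^r)\|\le\tau C_1^2E_r,\qquad \|(a_i^{r+1}-x^\star)_i\|\le C_1\|\xi^r-\xi^\star\|+\tau C_1^2E_r .$$
In particular, $E_{r+1}\le C_2E_r$ for all $\tau\le1$.

Fix an integer $M\ge1$. Induction on $j$ gives $\|\xi^{r+j}-T^j(\xi^r)\|\le\tau C'_ME_r$ for $j\le M$. Together with (A2), this yields
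$$E_{r+M}\le\big(C\beta^M+C_1C\beta^{M-1}+\tau C_M''\big)E_r .$$
Choose $M$ so that the first two terms sum to at most $\frac12(\beta')^M$. Then choose $\tau$ so that the third term is at most $\frac12(\beta')^M$. It follows that $E_r=O((\beta')^r)$ uniformly over the class. Finally, $\|x_s^r-x^\star\|\le E_r$. ∎

## Appendix C. Proof for Lemma 2

We use the following standard facts [15, Ch. 2].

- **(S1)** Compositions, images and closures of semialgebraic maps and sets are semialgebraic. So is any set or function defined from them by a first-order formula.
- **(S2)** A semialgebraic map does not increase dimension. A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ is Lebesgue-null.
- **(S3)** A nonempty semialgebraic set $S$ satisfies $\dim\overline S=\dim S$ and $\dim(\overline S\setminus S)<\dim S$.
- **(S4)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function on a half-line is bounded by a polynomial for large arguments.

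Perturbing by polynomials of high degree, as we do below, is the device used in proofs of multijet transversality [21].

**Step 1: a family of functions.** Let $\Theta\cong\mathbb R^D$ be the space of polynomials on $\mathbb R^d$ of degree at most $2K$, with the Euclidean norm on coefficients. For $\theta\in\Theta$, define
$$g_\theta(x)=\frac{\mu+L}4\|x\|^2+\frac{\theta(x)}{(1+\|x\|^2)^K}.$$
The Hessian of the second term is $O(\|\theta\|)$ uniformly in $x$. Hence $g_\theta\in\mathcal F(\mu',L')$ for small $\theta$.

Run client $i$ in iteration $r$, with message $z$, on the function $g_\theta+\langle h,\cdot\rangle$. By (S1), its queries $y_k$ are semialgebraic functions of $(r,\theta,h,z)$.

**Step 2: a generic instance.** If $p=d$, define
$$\Sigma_{i,r}=\big\{(\theta,h,y_k,y_l):\ \theta\in\Theta,\ h\in\mathbb R^d,\ z\in\mathbb R^p,\ 1\le k,l\le K,\ y_k\ne y_l\big\}.$$
If $p<d$, use the same definition without the condition $y_k\ne y_l$. By (S2), $\dim\Sigma_{i,r}\le D+d+p$.

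Consider the diagonal $\{(\theta,h,x,x)\}$, which has dimension $D+2d$. We claim that $\overline{\Sigma_{i,r}}$ meets it in a set of smaller dimension. If $p<d$, this follows from the first part of (S3). If $p=d$, the diagonal is disjoint from $\Sigma_{i,r}$, so the intersection lies in $\overline{\Sigma_{i,r}}\setminus\Sigma_{i,r}$ and the second part of (S3) applies.

Taking a countable union, we see that for almost every $(\theta,h,x)$,
$$(\theta,h,x,x)\notin\overline{\Sigma_{i,r}}\qquad\text{for all clients $i$ and integers } r\ge1.\tag{4}$$

Now let $(\theta,c,h_1,\dots,h_{m-1})$ vary freely, and put
$$h_m=-m\nabla g_\theta(c)-\sum_{i<m}h_i .$$
By Fubini's theorem, (4) holds at every $(\theta,h_i,c)$ for almost every choice. For $i=m$ this uses $m\ge2$: when the other variables are fixed, $h_1\mapsto h_m$ preserves Lebesgue measure.

Fix such a choice close to the origin, and let $\bar h=\frac1m\sum_ih_i$. Define
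$$F_0=g_\theta+\langle\bar h,\cdot\rangle,\qquad b_i=h_i-\bar h .$$
Then $\nabla F_0(c)=0$ and $\sum_ib_i=0$. If the choice is close enough to the origin, we also have $F_0\in\mathcal F(\mu',L')$, $\|c\|\le\frac12$ and $\|b_i\|\le\zeta$.

**Step 3: a polynomial radius.** For real $r\ge1$, let $\omega(r)$ be the minimum of $1$ and the distances from $(\theta,h_i,c,c)$ to $\Sigma_{i,r}$, for $i=1,\dots,m$. This function is semialgebraic by (S1), and it is positive at every integer by (4).

By (S4), the zero set of $\omega$ is bounded, and $1/\omega$ grows at most polynomially. Hence $\omega(r)\ge a_2r^{-A_2}$ at all integers $r\ge1$, for some $a_2\in(0,1]$ and $A_2\ge0$. For time-invariant routines we take $A_2=0$.

Put $\varrho_1=a_2R^{-A_2}/2$ and $B_1=B(c,\varrho_1)$. Since $\sqrt3\,\varrho_1<\omega(r)$ for integers $r\le R$, we obtain the following.

> $(\ast)$ If $r\le R$ and $\|\theta'-\theta\|\le\varrho_1$, then no run of client $i$ on $g_{\theta'}+\langle h_i,\cdot\rangle$ queries two distinct points of $B_1$. If $p<d$, no such run queries any point of $B_1$.

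This settles the case $p<d$ with $B=B_1$, because a run that avoids $B_1$ is unaffected by changes inside it.

**Step 4: arbitrary changes in a smaller ball.** Let $p=d$. The claim is trivial for $K=1$, so assume $K\ge2$. Let $B=B(c,\varrho_0)$, where $\varrho_0\le\varrho_1/2$ will be chosen below.

Suppose $F\in\mathcal F(\mu,L)$ agrees with $F_0$ outside $B$, and put $G=F-F_0$. The gradient of $G$ is $L$-Lipschitz, and the jet of $G$ vanishes outside $B$. Thus
$$|G|\le L\varrho_0^2,\qquad \|\nabla G\|\le L\varrho_0.\tag{5}$$

Client $i$ runs on $g_\theta+\langle h_i,\cdot\rangle+G$. Suppose, for a contradiction, that it queries a point of $B$ and a different point of $B_1$. Let $l$ be the first index for which $y_1,\dots,y_l$ contain such a pair.

If none of $y_1,\dots,y_{l-1}$ lies in $B$, then $y_1,\dots,y_l$ are also the first $l$ queries on $g_\theta+\langle h_i,\cdot\rangle$. This contradicts $(\ast)$.

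Otherwise, some $u\in B$ occurs among $y_1,\dots,y_{l-1}$. By the minimality of $l$, each of these queries either equals $u$ or lies outside $B_1$. Let $w_1,\dots,w_n$ be those outside $B_1$. Then $n\le K-2$ and $\|u-w_j\|\ge\varrho_1/2$. Define
$$q(x)=\prod_{j=1}^n\frac{\|x-w_j\|^2}{\|u-w_j\|^2},\qquad W(x)=\frac{q(x)}{(1+\|x\|^2)^K}.$$
Since $W(u)>0$, there is an affine function $P$ with $J(PW)(u)=JG(u)$. It is given by
$$P(u)=\frac{G(u)}{W(u)},\qquad \nabla P=\frac{\nabla G(u)-P(u)\nabla W(u)}{W(u)}.$$

Set $\theta'=\theta+Pq$. This polynomial lies in $\Theta$, because $\deg(Pq)\le2K-3$. The jets of both $PW$ and $G$ vanish at every $w_j$. Therefore $g_{\theta'}=g_\theta+PW$ has the same jets as $g_\theta+G$ at $y_1,\dots,y_{l-1}$. So $y_1,\dots,y_l$ are the first $l$ queries on $g_{\theta'}+\langle h_i,\cdot\rangle$.

It remains to bound $\|Pq\|$. Each factor of $q$ equals
$$1+\frac{2\langle x-u,\,u-w_j\rangle}{\|u-w_j\|^2}+\frac{\|x-u\|^2}{\|u-w_j\|^2}.$$
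Since $\|u\|\le1$, its coefficients are $O(\varrho_1^{-2})$, however large $w_j$ is. Also $W(u)\ge2^{-K}$ and $\|\nabla W(u)\|=O(\varrho_1^{-1})$. By (5), the coefficients of $P$ are then $O(\varrho_0)$. Hence
$$\|\theta'-\theta\|\le C_3\,\varrho_0\,\varrho_1^{-2K},$$
where $C_3\ge2$ depends only on $d$, $K$ and $L$.

Choose $\varrho_0=\varrho_1^{2K+1}/C_3$. Then $\|\theta'-\theta\|\le\varrho_1$, which again contradicts $(\ast)$. This radius has the required form $a_0R^{-A}$, with $A=(2K+1)A_2$. ∎

## Appendix D. Proof for Lemma 3

Write $u=\|x-c\|$. On the shell $a\le u\le\varrho$, define
$$\chi(x)=1-3s^2+2s^3,\qquad s=\Lambda^{-1}\ln(u/a)\in[0,1].$$
Extend $\chi$ by $1$ inside the shell and by $0$ outside it. Its gradient is Lipschitz. Since $\Lambda>16$, almost everywhere on the shell we have
$$\|\nabla\chi\|\le\frac{3}{2\Lambda u},\qquad \|\nabla^2\chi\|\le\frac{6}{\Lambda^2u^2}+\frac{3}{2\Lambda u^2}\le\frac2{\Lambda u^2}.$$

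Let $G=\Psi-F$. Then $G(c)=0$ and $\|\nabla G(c)\|\le La/2$, and $\nabla G$ is $L$-Lipschitz on $B(c,\varrho)$. On the shell, this gives $\|\nabla G\|\le\frac32Lu$ and $|G|\le Lu^2$.

Almost everywhere,
$$\nabla^2(F+\chi G)=\big[(1-\chi)\nabla^2F+\chi\nabla^2\Psi\big]+\big[\nabla\chi\,\nabla G^T+\nabla G\,\nabla\chi^T+G\,\nabla^2\chi\big].$$
On $B(c,\varrho)$, the first bracket lies between $\mu'I$ and $L'I$. The second bracket has norm at most $(\frac92+2)L/\Lambda\le\delta$. Outside the ball the function equals $F$. Hence $F+\chi G\in\mathcal F(\mu,L)$. It equals $\Psi$ near $c'$, so $c'$ is its minimiser. ∎

## Appendix E. Proof for Lemma 4

We first give a form of the hard function of Drori and Taylor [11] that suits our purpose.

**Lemma 5.** *Let $0<t<1$ and $\varsigma=1-t$, and let $e_0,\dots,e_N$ be orthonormal. Define*
$$x^\dagger=\sum_{j=0}^N\varsigma^je_j,\qquad s_j=-t^2\sum_{l<j}\varsigma^le_l-t\varsigma^je_j\quad(0\le j\le N),\qquad s_{N+1}=-t^2x^\dagger .$$
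*With $S=\operatorname{conv}\{s_0,\dots,s_{N+1}\}$ and $w(x)=(1-t^2)x-x^\dagger$, let*
$$\psi(x)=\frac{t^2}2\|x\|^2+\frac1{1-t^2}\max_{s\in S}\Big(\langle s,w(x)\rangle-\frac12\|s\|^2\Big).$$
*Then $\psi\in\mathcal F(t^2,1)$, its minimiser is $x^\dagger$, and $\|x^\dagger\|\le t^{-1/2}$. If $x\perp e_j,\dots,e_N$, then $J\psi(x)$ is determined by $x$ and $e_0,\dots,e_j$. The value $\psi(0)$ depends only on $t$.*

*Proof.* We have $\nabla\psi(x)=t^2x+\Pi_S(w(x))$, so $\psi\in\mathcal F(t^2,1)$. The gradient vanishes at $x^\dagger$, because $w(x^\dagger)=s_{N+1}$. The bound on $\|x^\dagger\|$ follows from $1-\varsigma^2\ge t$.

Let $x\perp e_j,\dots,e_N$. Write $w=w(x)$, and let $s$ be the projection of $w$ onto $\operatorname{conv}\{s_0,\dots,s_j\}$. The $e_j$-coordinate of $w-s$ is at most $-\varsigma^j+t\varsigma^j=-\varsigma^{j+1}$. For $l>j$, its $e_l$-coordinate is $-\varsigma^l$.

For $j<k\le N$,
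$$s_k-s_j=t\varsigma^{j+1}e_j-t^2\sum_{j<l<k}\varsigma^le_l-t\varsigma^ke_k .$$
Using $t\le1-\varsigma^2$ once more, we obtain
$$\langle w-s,s_k-s_j\rangle\le-t\varsigma^{2j+2}+t^2\sum_{j<l<k}\varsigma^{2l}+t\varsigma^{2k}\le0 .$$
For $k=N+1$ the last term is absent, and the same bound holds.

Since $\langle w-s,s_j-s\rangle\le0$, it follows that $\langle w-s,s_k-s\rangle\le0$ for every $k$. Hence $s=\Pi_S(w)$. Both $s$ and $\langle s,w\rangle$ are determined by $x$ and $e_0,\dots,e_j$. At $x=0$ we get $s=s_0$, so $\psi(0)=(t-t^2/2)/(1-t^2)$. ∎

**Parameters.** Take $t=\sqrt{\mu'/L'}$. Since $\varepsilon\le\frac12$,
$$\frac1{\sqrt\kappa}\le t\le\frac1{\sqrt\kappa}\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\le\frac{1+2\varepsilon}{\sqrt\kappa}.$$
In Lemma 3 we have $\Lambda=8\kappa/\varepsilon$. Define
$$\nu=\tfrac14\sqrt t\,e^{-\Lambda}(1-t)^N,\qquad \varrho_n=\varrho_0\nu^n .$$
Because $\ln(4/\sqrt t)\le2\kappa$,
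$$\nu^{1/N}\ge(1-t)\exp\Big(-\frac{10\kappa}{\varepsilon N}\Big)\ge(1-t)\Big(1-\frac\varepsilon{\sqrt\kappa}\Big)\ge\beta_\varepsilon.\tag{6}$$

**One stage.** We construct functions $F_n\in\mathcal F(\mu,L)$ with minimisers $c_n$, and nested balls $B_n=B(c_n,\varrho_n)$. They satisfy two conditions:

- The Hessian of $F_n$ lies between $\mu'I$ and $L'I$ almost everywhere on $B_n$.
- No point named in the first $nN$ steps of the run on $F_n$ lies in $B_n$.

Both conditions hold for $n=0$. Given $F_n$, put $a=e^{-\Lambda}\varrho_n$ and $\sigma=a\sqrt t/2$. Define
$$\Psi(x)=F_n(c_n)+L'\sigma^2\Big[\psi\Big(\frac{x-c_n}\sigma\Big)-\psi(0)\Big],\qquad F_{n+1}=F_n+\chi(\Psi-F_n),$$
where $\chi$ is the cutoff of Lemma 3 for $B_n$. The vectors $e_j$ are still to be chosen.

For any choice of them, $\Psi\in\mathcal F(\mu',L')$. Its minimiser $c_{n+1}=c_n+\sigma x^\dagger$ is within $a/2$ of $c_n$. So Lemma 3 applies. The first $nN$ steps are unchanged, because their points lie outside $B_n$.

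For $j=0,\dots,N-1$, consider step $nN+j+1$. After its points have been named, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $x-c_n$ for every point $x$ named so far in this stage. All later vectors of the stage will also be orthogonal to these $x-c_n$. By Lemma 5, the jets of $F_{n+1}$ at the named points are now determined, and hence so is the next step.

Finally, choose $e_N$ in the same way. There are at most $(m+2)N$ orthogonality constraints, and $(m+2)N<d$ by (3). So all these choices are possible.

Every point $x$ named in this stage satisfies
$$\|x-c_{n+1}\|\ge|\langle x-c_{n+1},e_N\rangle|=\sigma(1-t)^N=2\varrho_{n+1}.\tag{7}$$
Moreover $\varrho_{n+1}\le a/2$, so $B_{n+1}\subset B(c_n,a)$, where $F_{n+1}=\Psi$. Both conditions therefore hold for $n+1$.

**The limit.** The closed balls $\overline{B_n}$ shrink to a point $x^\star$. At every other point, the sequence $F_n$ is eventually constant. Since the gradients are uniformly Lipschitz, $F_n$ converges locally uniformly to some $F\in\mathcal F(\mu,L)$.

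The jets of $F$ and $F_n$ agree outside $B_n$. Hence the strategy names the same points on $F$ as in the construction. On the boundary of $B_n$ we have $\|\nabla F\|=\|\nabla F_n\|\le L\varrho_n$, so $\nabla F(x^\star)=0$.

Let $nN<r\le(n+1)N$. Since $x^\star\in\overline{B_{n+1}}$, inequalities (6) and (7) show that every point named at step $r$ is at distance at least
$$\varrho_{n+1}\ge\varrho_0\beta_\varepsilon^{(n+1)N}\ge\varrho_0\beta_\varepsilon^{\,r+N}$$
from $x^\star$. ∎
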